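# Approximate Lifted Inference for First-Order Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds the probability of a self-join-free conjunctive query by running a few query plans inside a database engine. We study what plans can achieve for all first-order queries over tuple-independent databases. Our plans use joins and aggregates, but no randomness and no order on the domain. Their *width* is the largest number of variables in an intermediate table.

For every query with $d$ quantifier blocks, we give a plan that returns guaranteed lower and upper bounds. On a domain of size $n$, the bounds differ by at most $\varepsilon$ at width $O(\log^{d-1}n\cdot\log(n/\varepsilon))$. The plan follows the syntax of the query but replaces each probability by a matrix. An unconditional lower bound shows that this width is optimal in the worst case for inverse-polynomial error.

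We also prove a dichotomy for Boolean self-join-free queries with nested NOT EXISTS. Either every additive error can be reached at a width independent of $n$, or no bounded width improves on the worst-case error of always answering $1/2$. A syntactic test separates the two cases.

## 1. Introduction

Query evaluation over probabilistic databases is #P-hard, except for the *safe* queries, whose probabilities can be computed by manipulating whole tables [7]. Such computations are called *lifted*. They treat all domain elements alike and consist of ordinary relational operators.

Gatterbauer and Suciu [12] showed that lifted computation is also useful for hard queries. For a self-join-free conjunctive query, any plan that treats its intermediate events as independent gives an upper bound on the probability. They close by proposing to extend the approach to full first-order queries.

Negation makes this difficult. Consider
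$$q_\neg=\exists u\,\big(A(u)\wedge\neg\exists y\,(S(u,y)\wedge T(y))\big),$$
which asks whether some product has no defective part. We will see that no fixed collection of plans can tell whether its probability is below $1\%$ or above $99\%$, whatever aggregates the plans use. This raises two questions. Can lifted plans approximate every first-order query, and how wide must they be? For which queries does bounded width suffice?

Our answer to the first question rests on a change in what a plan computes. A single number cannot record that two subformulas depend on the same tuple, but a matrix can. We assign a positive definite matrix to each literal and combine the matrices like electrical resistances, in series for $\forall$ and in parallel for $\exists$.

**Contributions.** All results concern tuple-independent databases, additive error, and the plans of Definition 1. The number of operators in a plan may depend on the domain size $n$.

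1. We give *matrix-valued plans* that bound the probability of any first-order query from both sides. For $d$ quantifier blocks, width $O(\log^{d-1}n\cdot\log(n/\varepsilon))$ brings the bounds within $\varepsilon$ of each other (Section 3).
2. For each $d$, we give a query with $d$ blocks that needs width $\Omega(\log^{d-1}n\cdot\log(1/\varepsilon))$ when $2^{-n^c}\le\varepsilon\le2^{-11}$, for a constant $c>0$. Thus the worst-case width at error $1/n$ is $\Theta(\log^d n)$ (Section 4).
3. We characterize the Boolean self-join-free queries with nested NOT EXISTS that can be approximated at bounded width (Section 5).

The matrix-valued plans take quasipolynomial time at inverse-polynomial error. We do not claim that they are faster than sampling.

## 2. Background

**Probabilistic databases.** A database consists of a domain of $n\ge2$ elements and a probability $p(t)\in[0,1]$ for every tuple $t$ over that domain. Missing tuples have probability $0$. The indicators $X_t$ of the tuples are independent.

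A *query* is a first-order formula with equality and without constants. It has *$d$ blocks* if it is in prenex form with $d\ge1$ alternating groups of quantifiers. The query is fixed, and constants in $O(\cdot)$ may depend on it. Logarithms are to base 2.

**Lineage.** Write the quantifier-free part of a query as a DNF if the innermost block is existential, and as a CNF otherwise. Fix the head variables and expand the quantifiers over the domain. The result is a tree $F$ with $d+1$ alternating levels of AND and OR gates. Its bottom gates have fan-in $O(1)$. It has $L=n^{O(1)}$ leaves, each a literal or a constant. We write $\neg F$ for the tree obtained by De Morgan's laws.

**Plans.** A *table* assigns a real number to each assignment of domain elements to its variables.

**Definition 1 (Plan).** A plan is a finite sequence of tables, each of one of three forms:

1. an *input*, $p(R(\mathbf x))$ or $[x=y]$;
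2. a *join*, $H(\mathbf x)=f(H_1(\mathbf x_1),\dots,H_r(\mathbf x_r))$, where the $H_i$ are earlier tables, each $\mathbf x_i$ lists variables from $\mathbf x$, and $f$ is any real function;
3. a *projection*, $H(\mathbf x)=g(\{\!\{H'(\mathbf x,c):c\text{ in the domain}\}\!\})$, where $H'$ is an earlier table and $g$ is any function of multisets.

Some tables are designated as outputs. The *width* is the largest number of variables of a table.

This includes the plans of [12] and their minimum. By induction, plans are *generic*: an isomorphism between two databases preserves every table.

**Fourier expansion.** Suppose that $0<p(t)<1$ for all $t$. The functions
$$\chi_S=\prod_{t\in S}\frac{X_t-p(t)}{\sqrt{p(t)(1-p(t))}}$$
form an orthonormal basis for the inner product $\langle f,g\rangle=\mathbb E[fg]$. We write $f^{=k}$, $f^{\le k}$ and so on for the parts of $f=\sum_S\hat f(S)\chi_S$ with the indicated sizes $|S|$. Let $\mathcal P_k$ be the span of the $\chi_S$ with $|S|\le k$.

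We use two known results about the uniform distribution. The first is the version of Tal's theorem that accounts for bottom fan-in.

**Theorem 2 (Fourier tails [22]).** *For all $d,\kappa\ge1$ there are $C,c>0$ with the following property. If $f$ has an AND/OR circuit of depth $d+1$, size $s\ge2$ and bottom fan-in at most $\kappa$, then under the uniform distribution*
$$\|f^{\ge k}\|^2\le C\,2^{-ck/\log^{d-1}s}.$$

The second is Håstad's switching lemma for the canonical decision tree. This tree reads the first term that is not yet falsified, and stops if that term is true.

**Theorem 3 (Switching [14, 23]).** *Take an ordered DNF whose terms have at most $\kappa$ literals. Leave each variable free with probability $\theta=1/(18\kappa)$, and fix the others uniformly. Except with probability $2^{-m}$, a decision tree of depth less than $m$ finds the first true term or reports that there is none.*

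A known device (cf. [3]) transfers both results to arbitrary probabilities.

**Lemma 4 (Arbitrary probabilities).** *There is a random substitution $\sigma$, replacing each $X_t$ by a constant or by a literal of its own uniform bit, such that every $f$ satisfies $\|f^{\ge k}\|^2\le2\,\mathbb E_\sigma\|f_\sigma^{\ge k/2}\|^2$.*

*Proof.* Draw two independent worlds, and let a uniform bit $r_t$ choose which of them supplies $X_t$. Then $\chi_{\{t\}}=\alpha_t+\beta_t(-1)^{r_t}$, where $\alpha_t$ and $\beta_t$ depend on the two worlds and have mean $0$ and second moment $1/2$. By independence across tuples,
$$\mathbb E_\sigma\,\hat f_\sigma(S)^2=\sum_{S'\supseteq S}2^{-|S'|}\hat f(S')^2 .$$
If $|S'|\ge k$, at least half of the subsets of $S'$ have size at least $k/2$. ∎

## 3. Matrix-valued plans

We first define the score of a formula. We then show that it always gives a bound, and that the bounds converge quickly.

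### 3.1 Matrix scores

Fix a *level* $k\ge0$ and a number $0<\eta<1$. The rows and columns of our matrices are indexed by the sets of at most $k$ tuples. For a tuple $t$ with $p=p(t)$, let
$$M_t(S,S')=\begin{cases}p&\text{if }S=S'\text{ and }t\notin S,\\ 1-p&\text{if }S=S'\text{ and }t\in S,\\ \sqrt{p(1-p)}&\text{if }S\triangle S'=\{t\},\\ 0&\text{otherwise.}\end{cases}$$
For a leaf $\lambda$ equal to $X_t$, $\neg X_t$, true or false, let $M_\lambda$ be $M_t$, $I-M_t$, $I$ or $0$, respectively.

**Definition 5 (Matrix score).** The *resistance* of a formula is defined by
$$R_\lambda=\eta M_\lambda+\eta^{-1}(I-M_\lambda),\qquad R_{\bigwedge F_i}=\sum_iR_{F_i},\qquad R_{\bigvee F_i}=\Big(\sum_iR_{F_i}^{-1}\Big)^{-1}.$$
Its *score* is $e_k(F)=1-(I+R_F)^{-1}(\emptyset,\emptyset)$. If $F$ has $L$ leaves, we set
$$\mathrm{low}_k(F)=1-(1+\eta L)\,e_k(F),\qquad \mathrm{up}_k(F)=(1+\eta L)\,e_k(\neg F).$$

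When all probabilities lie in $(0,1)$, the matrix $M_\lambda$ represents the map $h\mapsto(\lambda h)^{\le k}$ on $\mathcal P_k$. Hence $0\preceq M_\lambda\preceq I$, and by continuity this holds for all probabilities. Every resistance is therefore positive definite and continuous in $p$. So it suffices to prove the inequalities of this section for probabilities in $(0,1)$.

**Example 6 (A shared tuple).** Let $F=X\vee\neg X$ over a single tuple of probability $1/2$. Treating the two occurrences as independent gives $3/4$, which is not an upper bound. At level 1, the two leaf resistances have the same eigenvectors, with the eigenvalues $\eta$ and $\eta^{-1}$ exchanged. Hence $R_F=(\eta+\eta^{-1})^{-1}I$, and $\mathrm{low}_1(F)\to1$ as $\eta\to0$.

### 3.2 Scores and flows

A *flow* assigns a function $h_v$ to every node $v$ of $F$. Each child of an AND gate carries the same function as the gate. The functions on the children of an OR gate sum to the function on the gate. With $r_\lambda=\eta\lambda+\eta^{-1}(1-\lambda)$, the *energy* of a flow is
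$$\mathbb E\Big[(1-h_{\rm root})^2+\sum_\lambda r_\lambda h_\lambda^2\Big].\tag{1}$$

**Lemma 7 (Least energy).** *The score $e_k(F)$ is the least energy of a flow whose functions all lie in $\mathcal P_k$.*

*Proof.* Let $A_1,\dots,A_m$ be positive definite and $A=(\sum_iA_i^{-1})^{-1}$. We use the classical identity (cf. [1])
$$\langle h,Ah\rangle=\min\Big\{\sum_i\langle h_i,A_ih_i\rangle:\sum_ih_i=h\Big\}.$$
The choice $h_i=A_i^{-1}Ah$ attains this value. Adding vectors $u_i$ with sum zero increases it by $\sum_i\langle u_i,A_iu_i\rangle$.

For $h\in\mathcal P_k$ we have $\langle h,R_\lambda h\rangle=\mathbb E[r_\lambda h^2]$. By induction on $F$, the number $\langle h,R_Fh\rangle$ is the minimum of $\sum_\lambda\mathbb E[r_\lambda h_\lambda^2]$ over the flows in $\mathcal P_k$ with $h_{\rm root}=h$. Finally,
$$\min_{h\in\mathcal P_k}\ \|1-h\|^2+\langle h,R_Fh\rangle=1-\langle1,(I+R_F)^{-1}1\rangle=e_k(F).\qquad∎$$

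**Theorem 8 (Guaranteed bounds).** *For every database, level $k$ and $\eta\in(0,1)$,*
$$\mathrm{low}_k(F)\le\mathbb P(F)\le\mathrm{up}_k(F).$$
*Neither bound gets worse as $k$ increases.*

*Proof.* Fix a world, and combine the numbers $r_\lambda$ in series and in parallel to obtain a number $r_F$. If $F$ is false, then $1/r_F\le\eta L$. This follows by induction: a false AND gate has at least the resistance of one false child, and at a false OR gate the reciprocals of the children's resistances add.

The argument of Lemma 7, applied to numbers, shows that every flow satisfies $\sum_\lambda r_\lambda h_\lambda^2\ge r_Fh_{\rm root}^2$ in this world. If $F$ is false, the expression inside (1) is therefore at least
$$\min_{h\in\mathbb R}\ (1-h)^2+r_Fh^2=\frac1{1+1/r_F}\ge\frac1{1+\eta L}.$$
In all other worlds it is nonnegative. Hence $\mathbb P(\neg F)\le(1+\eta L)e_k(F)$, which is the lower bound. The same inequality for $\neg F$ is the upper bound. Monotonicity follows from $\mathcal P_k\subseteq\mathcal P_{k+1}$. ∎

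### 3.3 Convergence and width

We now need a flow of low degree and low energy. We start with a flow that avoids all false leaves. Since the flow conditions are linear, they survive truncation to degree $k$.

**Lemma 9 (Witness flow).** *The lineage $F$ of a query with $d$ blocks has a Boolean-valued flow $(f_v)$ such that $f_{\rm root}=F$ and $(1-\lambda)f_\lambda=0$ at every leaf. Each $f_\lambda$ has a circuit of depth $d+1$, size $n^{O(1)}$ and bottom fan-in $O(1)$.*

*Proof.* Order the children of each gate. This order is used only in the analysis. Put $f_{\rm root}=F$ and copy the function at AND gates. At an OR gate $v$ with children $F_1,F_2,\dots$, give child $i$ the function
$$f_v\cdot F_i\cdot\prod_{j<i}(1-F_j).$$
By induction from the root, $f_v=1$ implies that the subformula at $v$ is true. Thus the functions on the children of an OR gate $v$ sum to $f_v$, and $(1-\lambda)f_\lambda=0$.

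Each $f_\lambda$ is a conjunction of $F$, proper subformulas of $F$, and negations of proper subformulas. If the root is an OR gate, the factor $F$ is redundant. If it is an AND gate, $F$ is itself a conjunction of proper subformulas. So $f_\lambda$ is one AND gate over formulas of depth at most $d$ with bounded bottom fan-in. Merge adjacent gates of the same type, and pad short branches with gates of fan-in one. ∎

**Theorem 10 (Upper bound on width).** *Let $q$ have $d$ blocks and let $0<\varepsilon<1$. For every $n$ there is a plan of width*
$$w=O\big(\log^{d-1}n\cdot\log(n/\varepsilon)\big)$$
*with the following guarantee on all databases of domain size $n$. For each answer of $q$, it returns an interval of length at most $\varepsilon$ containing the answer's probability. The plan uses only equality tests, arithmetic, square roots and SUM, and performs $n^{O(w)}$ operations on reals.*

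*Proof.* *Accuracy.* Set $\eta=\varepsilon/(6L)$, and take the flow of Lemma 9. By Theorem 2 and Lemma 4, some $k=O(\log^{d-1}n\cdot\log(n/\varepsilon))$ gives $\|f_\lambda^{>k}\|^2\le\eta^2$ for all leaves and all databases.

The functions $h_v=f_v^{\le k}$ form a flow in $\mathcal P_k$. At the root,
$$\|1-h_{\rm root}\|^2=\|(1-F)^{\le k}\|^2\le\mathbb P(\neg F).$$
At a leaf, $(1-\lambda)h_\lambda=-(1-\lambda)f_\lambda^{>k}$, and so
$$\mathbb E[r_\lambda h_\lambda^2]\le\eta\|h_\lambda\|^2+\eta^{-1}\|f_\lambda^{>k}\|^2\le2\eta .$$
Lemma 7 gives $e_k(F)\le\mathbb P(\neg F)+2\eta L$. The same argument applies to $\neg F$. Therefore
$$\mathrm{up}_k(F)-\mathrm{low}_k(F)\le(1+\varepsilon/6)(1+4\varepsilon/6)-1\le\varepsilon .$$

*Evaluation by a plan.* Represent a set of $j\le k$ tuples by all $j!$ lists of its members. Store a matrix as one table for each pair of lists of relation names. The variables of that table are the arguments of the listed tuples and the query variables in scope. Lists with a repeated tuple get the value $0$.

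An entry of $M_t$ depends only on $p(t)$ and on equalities between variables, so it is a join of inputs. The sums in Definition 5 are SUM projections and additions of tables. A matrix product is a join followed by a sum over the middle list, with weight $1/j!$ for lists of length $j$. Traces are computed in the same way.

The Faddeev–LeVerrier algorithm inverts an $N\times N$ matrix with $O(N)$ products, traces and linear combinations. Here $N=n^{O(k)}$ does not depend on the probabilities. If $a$ is the largest arity, no table has more than $3ak+|\mathrm{Var}(q)|$ variables. ∎

In particular, the plan certifies the order of any two answers whose probabilities differ by more than $2\varepsilon$.

## 4. Lower bounds on width

We construct databases that narrow plans cannot distinguish, adapting the construction of Cai, Fürer and Immerman [6]. We then give queries whose probabilities do distinguish them.

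### 4.1 Twisted databases

There is $\alpha>0$ such that, for every even $K\ge4$, some cubic graph $G_K$ on $K$ vertices has at least $\alpha|U|$ edges leaving each set $U$ of at most $K/2$ vertices [4]. If deleting $s$ vertices leaves only components of size at most $K/2$, then $\alpha(K-s)\le3s$. So for an absolute constant $c_0>0$, deleting at most $6c_0K$ vertices leaves a component with more than $K/2$ vertices.

Let $(V,E)$ be a disjoint union of copies of $G_K$. For $\gamma\in\mathbb F_2^E$, put $(\partial\gamma)_v=\sum_{e\ni v}\gamma_e$. On one copy, the image of $\partial$ consists of all vectors of even weight, because $G_K$ is connected.

**Definition 11 (Twisted family).** A *twisted family* consists of databases $D_\tau$, for $\tau\in\mathbb F_2^V$, on a common domain with an action of the group $\mathbb F_2^E$. Each element $a$ *touches* a set $E(a)$ containing at most three edges of each copy. We require:

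1. $E(\gamma a)=E(a)$, and $\gamma a=a$ whenever $\gamma$ vanishes on $E(a)$.
2. Each $\gamma$ is an isomorphism from $D_\tau$ to $D_{\tau+\partial\gamma}$.
3. The probability of a tuple depends on $\tau$ only at the endpoints of the edges touched by its elements.

**Lemma 12 (Indistinguishability).** *In a plan of width at most $c_0K$, every table without variables has the same value on all members of a twisted family.*

*Proof.* Given a list $\mathbf a$ of at most $c_0K$ elements, delete the endpoints of the edges they touch. Let $B(\mathbf a)$ be the union of the large components that remain, one in each copy. Extending $\mathbf a$ can only shrink $B(\mathbf a)$.

We show by induction that every table $H$ satisfies
$$H^{\tau+1_v}(\mathbf a)=H^\tau(\mathbf a)\qquad\text{for all }\tau\text{ and all }v\in B(\mathbf a),$$
where the superscript names the database. For inputs this is condition 3. For joins it follows from the monotonicity of $B$.

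Now let $H$ be a projection of $H'$. Group the elements $c$ by $E(c)$, and consider one group. Choose $v'\in B(\mathbf a,c)$ in the same copy as $v$; one choice serves the whole group. Let $\gamma$ be the indicator of a path from $v$ to $v'$ inside $B(\mathbf a)$. Then $\gamma$ fixes $\mathbf a$ and permutes the group. Genericity and the induction hypothesis give
$$H'^{\,\tau+1_v}(\mathbf a,c)=H'^{\,\tau+1_{v'}}(\mathbf a,\gamma c)=H'^{\,\tau}(\mathbf a,\gamma c).$$
So the two multisets being aggregated are equal. The lemma follows because $B(\mathbf a)=V$ for the empty list. ∎

### 4.2 Each quantifier block costs a logarithm

**Theorem 13 (Lower bound on width).** *For every $d\ge1$ there are a Boolean query $q_d$ with $d$ blocks and a constant $c>0$ such that the following holds for large $n$ and $2^{-n^c}\le\varepsilon\le2^{-11}$. Every plan that approximates $\mathbb P(q_d)$ within $\varepsilon$ on all databases of domain size $n$ has width at least $c\log^{d-1}n\cdot\log(1/\varepsilon)$.*

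*Proof.* We first treat $d\ge2$. Let $b=\lfloor c'\log n\rfloor$ for a small constant $c'=c'(d)$. Let $m$ be the largest even integer with $2^{-m}>2\varepsilon$. Then $m=\Theta(\log(1/\varepsilon))$, and $m\le2^b$ if $c$ is small enough. We use one copy of $G_K$, with $K=mb^{d-1}$.

*Coins.* Put $J=20b$. For each edge $e$ and each *trial* $j\le J$, create two elements $(e,j,0)$ and $(e,j,1)$, called coins. A unary relation $X$ contains each coin with probability $1/2$. All other relations will be deterministic.

A trial is *decisive* if exactly one of its two coins is present. For the analysis, continue the trials beyond $J$. Let $j_e$ be the first decisive trial of $e$, and let $\omega_e\in\mathbb F_2$ be the index of the coin present in it. Define $z=\tau+\partial\omega$. Given all $j_e$, the vector $\omega$ is uniform. Hence $z$ is uniform subject to $\sum_vz_v=\sum_v\tau_v$.

*Tests.* Partition $V$ into *cells* of $b$ vertices. A cell is *resolved* if the numbers $j_e$ of its at most $3b$ incident edges sum to at most $J$. By Hoeffding's inequality, a cell is unresolved with probability at most
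$$\mathbb P\big(\mathrm{Bin}(20b,1/2)<3b\big)\le2^{-4b}.$$
For large $n$, all cells are therefore resolved with probability at least $1/2$.

A *test* for a cell prescribes the values $j_e$ of its incident edges, with sum at most $J$, and a value $\zeta_v$ of $z_v$ for each of its vertices. The test is true if all these values are correct. Each cell has at most $2^{J+b}$ tests. A test is the conjunction of the following clauses, where $j_e$ denotes the prescribed value:

- $X(e,j,i)\to X(e,j,1-i)$, for $j<j_e$ and $i\in\{0,1\}$;
- $X(e,j_e,i)\vee X(e,j_e,1-i)$ and $\neg X(e,j_e,i)\vee\neg X(e,j_e,1-i)$, for $i\in\{0,1\}$;
- $\bigvee_{h=1}^3\neg X(e_h,j_{e_h},i_h)$, for each vertex $v$ of the cell, with edges $e_1,e_2,e_3$, and all indices with $\tau_v+i_1+i_2+i_3\ne\zeta_v$.

Store the clauses of a test $g$ in relations $\mathit{Imp}$, $\mathit{Or}$ and $\mathit{Nand}$, repeating the last coin in negative clauses of length two. Then $g$ is true exactly when the following formula $\theta_1(g)$ holds:
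$$\begin{aligned}\forall u,u',u''\ \big[&(\mathit{Imp}(g,u,u')\wedge X(u)\to X(u'))\\ {}\wedge{}&(\mathit{Or}(g,u,u')\to X(u)\vee X(u'))\\ {}\wedge{}&\neg(\mathit{Nand}(g,u,u',u'')\wedge X(u)\wedge X(u')\wedge X(u''))\big].\end{aligned}$$

*Parities.* Let $U$ be a union of $b^{\ell-1}$ cells, and let $i\in\mathbb F_2$. There is a formula over the tests that equals $[\sum_{v\in U}z_v=i]$ whenever all cells are resolved. It has size $2^{O(\ell b)}$ and $\ell$ alternating levels, of which the lowest is OR.

For $\ell=1$, take the OR of all tests of the cell that prescribe parity $i$. For the inductive step, split $U$ into $b$ equal parts. Express its parity in terms of theirs by a CNF if their formulas have an OR at the top, and by a DNF otherwise. After adjacent gates of the same type are merged, this adds one level.

Now split $V$ into $m$ such sets with $\ell=d-1$. If their formulas have an AND at the top, form the statement that all $m$ parities are zero. Otherwise form the statement that some parity is one. Neither choice adds a level.

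Make the nodes of the resulting tree domain elements, and store the tree in relations $\mathit{Child}$ and $\mathit{Root}$. Define
$$\theta_{\ell+1}(g)=\begin{cases}\exists g'\,(\mathit{Child}(g,g')\wedge\theta_\ell(g'))&\text{for odd }\ell,\\ \forall g'\,(\mathit{Child}(g,g')\to\theta_\ell(g'))&\text{for even }\ell.\end{cases}$$
The query $q_d$ asserts $\theta_d$ at the root, which it selects with a quantifier of the outermost type. It has $d$ blocks and does not depend on $n$ or $\varepsilon$. We have used $2^{O(db)}\le n$ elements if $c'$ is small. Pad the domain to size $n$.

*The gap.* Condition on all $j_e$. If some cell is unresolved, all its tests are false. Then $q_d$ depends only on the $z_v$ outside that cell, which are independent and uniform for every $\tau$.

If all cells are resolved, the $m$ parities are all zero with probability $2^{1-m}$ when $\sum_v\tau_v=0$, and with probability $0$ otherwise. So $\mathbb P(q_d)$ differs by at least $2^{-m}>2\varepsilon$ between these two kinds of $\tau$.

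Let the coin $(e,j,i)$ touch $e$, and let $\gamma$ send it to $(e,j,i+\gamma_e)$. All other elements are fixed and touch nothing. This is a twisted family. By Lemma 12, a plan with error at most $\varepsilon$ has width greater than $c_0K=\Omega(\log^{d-1}n\cdot\log(1/\varepsilon))$.

For $d=1$, let the root be a single test on all of $V$ that prescribes $j_e=1$ and $\zeta_v=0$ everywhere. Its probability is $2^{1-5K/2}$ or $0$, according to $\sum_v\tau_v$. Take the largest even $K$ with $5K/2<\log(1/\varepsilon)$ and apply Lemma 12. ∎

**Corollary 14 (Optimal width).** *Fix $d\ge1$ and $a>0$, and let $c$ be as in Theorem 13. For $2^{-n^c}\le\varepsilon\le n^{-a}$, width $O(\log^{d-1}n\cdot\log(1/\varepsilon))$ suffices for every query with $d$ blocks, and this order is necessary for $q_d$.*

## 5. A dichotomy for nested queries

We now ask which individual queries can be approximated at bounded width. A *nested query* has the form
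$$\exists\mathbf y\,(a_1\wedge\dots\wedge a_m\wedge\neg q_1\wedge\dots\wedge\neg q_r),\qquad m\ge1,\ r\ge0,$$
where the $a_i$ are relational atoms and the $q_i$ are nested queries. Each variable of $\mathbf y$ must occur in some $a_i$, called its *guard*. These are conjunctive queries with nested NOT EXISTS.

In this section $q$ is Boolean and *self-join-free*: no relation name occurs twice. Each variable is bound once, and $\mathrm{at}(x)$ denotes the set of atoms that contain $x$.

The *sign* of a variable is the parity of the number of negations above its quantifier. We say that $x$ *encloses* $y$ if $y$ is bound in a proper subquery of the subquery binding $x$. In that case the guard of $x$ shows that $\mathrm{at}(x)\not\subseteq\mathrm{at}(y)$. Two variables *cross* if their sets of atoms intersect and neither set contains the other.

**Definition 15 (Tame query).** A variable is *inner* if it shares an atom with an enclosing variable of the opposite sign. A query is *tame* if no inner variable crosses another variable.

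**Example 16 (Tameness).** The query $\exists x,y\,(R(x)\wedge S(x,y)\wedge T(y)\wedge\neg\exists z\,U(x,y,z))$ is #P-hard but tame: only $x$ and $y$ cross, and only $z$ is inner. The query $q_\neg$ is not tame, because its inner variable $y$ crosses $u$.

**Theorem 17 (Dichotomy).** *Let $q$ be a Boolean self-join-free nested query.*

1. *If $q$ is tame, then for all $n$ and $0<\varepsilon\le1/2$, some plan of width $O(\log(1/\varepsilon))$ approximates $\mathbb P(q)$ within $\varepsilon$ on all databases of domain size $n$.*
2. *If $q$ is not tame, then for all $w$ and $\delta>0$ there are two databases on the same domain with $\mathbb P(q)\le\delta$ and $\mathbb P(q)\ge1-\delta$, on which every plan of width at most $w$ returns the same number.*

### 5.1 Tame queries

We first handle existential queries, which may contain self-joins and negated atoms. We then reduce tame queries to them.

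**Lemma 18 (Existential queries).** *The conclusion of Theorem 17(1) holds for every Boolean query with a single existential block.*

*Proof.* The lineage is a DNF $F=\bigvee_jC_j$ whose terms have at most $\kappa=O(1)$ literals. Let $\mathcal I_k$ be the span of the products of a term with at most $k$ variables. All its members vanish where $F$ is false, so $1$ and $F$ have the same orthogonal projection onto $\mathcal I_k$. The squared norm of this projection is
$$\mathbb P(F)-\mathrm{dist}(F,\mathcal I_k)^2.\tag{2}$$

A plan of width $O(k+1)$ computes (2). Let $Q$ be the Gram matrix of the $N$ spanning products, and let $b$ be the vector of their means. Their entries are probabilities of conjunctions of literals, hence joins of inputs. The quantity (2) equals $b^\top Q^+b$, where $Q^+$ is the pseudoinverse. It is a function of the numbers $b^\top Q^ib$ for $i<2N$, because these moments determine the spectral measure of $Q$ at $b$. Joins and sums compute these numbers.

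It remains to show that $\mathrm{dist}(F,\mathcal I_k)=O(2^{-ck})$ for some $c=c(\kappa)>0$. Substitute the deterministic tuples, remove contradictory terms, and regard terms as sets of literals. Let $g_j$ indicate that no earlier term is true once the literals of $C_j$ are set to true. Then
$$F=\sum_jC_jg_j,\qquad h:=\sum_jC_j\,g_j^{\le k}\in\mathcal I_k .$$
For a literal $\lambda$, put $\lambda^\circ=\lambda-\mathbb E\lambda$. For each subset $J$ of a term, and for $0\le s\le\kappa$, define
$$g_J=\sum_{j:\,J\subseteq C_j}g_j\prod_{\lambda\in C_j\setminus J}\lambda,\qquad y_J=g_J\prod_{\lambda\in J}\lambda,\qquad u_s=\sum_{|J|=s}g_J\prod_{\lambda\in J}\lambda^\circ .$$
The function $g_J$ does not depend on the variables of $J$. The function $y_J$ indicates that there is a first true term and that it contains $J$.

Let $N_z$ multiply the degree-$i$ part of a function by $z^i$. This operator is multiplicative on functions of disjoint variables, and $\lambda=N_z(\lambda+(z^{-1}-1)\lambda^\circ)$. Hence
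$$\sum_jC_j\,N_zg_j=\sum_{s=0}^\kappa(z^{-1}-1)^sN_zu_s .$$
Add up the coefficients of $z^r$ for all $r>k$. On the left this gives $F-h$. On the right, $u_s^{=i}$ appears only if $i>k$, and then with a coefficient of absolute value at most $2^s$. Thus
$$\|F-h\|\le\sum_s2^s\|u_s^{>k}\|.\tag{3}$$

At most $(2i)^s$ sets $J$ contribute to any Fourier coefficient of $u_s$ of degree $i$. Cauchy–Schwarz and $\mathrm{Var}(\lambda)\le\mathbb E\lambda$ give
$$\|u_s^{=i}\|^2\le(2i)^s\sum_{|J|=s}\|g_J^{=i-s}\|^2\prod_{\lambda\in J}\mathbb E\lambda\ \le\ (2i)^s\sum_J\|y_J^{\ge i-s}\|^2.\tag{4}$$

The vector $(y_J)_J$ is determined by the first true term and has at most $2^\kappa$ nonzero entries. Under the uniform distribution, the restriction $\rho$ of Theorem 3 satisfies the standard identity [17]
$$\mathbb E_\rho\|(y|_\rho)^{\ge m}\|^2=\sum_S\hat y(S)^2\,\mathbb P\big(\mathrm{Bin}(|S|,\theta)\ge m\big).$$
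For $m=\lfloor\theta r\rfloor$ and $|S|\ge r$, the last probability is at least $1/2$. A decision tree of depth less than $m$ has degree less than $m$. So Theorem 3 gives
$$\sum_J\|y_J^{\ge r}\|^2\le2^{\kappa+1-\lfloor\theta r\rfloor}.$$
By Lemma 4, this sum decays exponentially in $r$ for arbitrary probabilities too. Substituting into (4) and (3) completes the proof. ∎

**Lemma 19 (Eliminating inner variables).** *If $q$ is tame, a fixed plan computes a tuple-independent database on which a fixed Boolean combination of existential queries has probability $\mathbb P(q)$.*

*Proof.* Within each subquery, quantify variables with larger sets of atoms first. Say that $x$ *precedes* $y$ if $y$ is quantified in the scope of $x$. Then $\mathrm{at}(x)$ is not a proper subset of $\mathrm{at}(y)$. An inner variable $y$ crosses nothing, so every variable $x$ sharing an atom with $y$ satisfies:

- (a) If $x$ precedes $y$, then $\mathrm{at}(x)\supseteq\mathrm{at}(y)$.
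- (b) If $y$ precedes $x$, then $\mathrm{at}(x)\subseteq\mathrm{at}(y)$, and $x$ is inner.

In (b), $x$ is made inner either by $y$ or by the variable that makes $y$ inner, according to its sign. By (a), the variables preceding $y$ form the same set $\mathrm{pre}(y)$ in every atom that contains $y$.

*Normal form.* Push negations to the atoms, and process the quantifiers from the inside out. For $\exists y$, write its body as a DNF over literals and already processed subformulas. Distribute $\exists y$, and move out all conjuncts in which $y$ is not free. Treat $\forall y$ dually. Call the resulting quantified subformulas the *pieces* of $y$. The body of such a piece consists of literals and pieces, all with $y$ free.

*If $y$ is inner, every atom in a piece of $y$ contains $y$.* We use induction on the size of the piece. Take a piece in its body and an atom there that contains $y$. Let $z_1,\dots,z_r$ be the variables of the pieces leading down to this atom. The atom contains $z_r$, so by (b) the variable $z_r$ is inner and $\mathrm{at}(z_r)\subseteq\mathrm{at}(y)$. By induction, all atoms in the piece of $z_r$ contain $z_r$, and hence $y$. One of them contains $z_{r-1}$, so we can repeat the argument up to $z_1$. This proves the claim. Consequently, a piece of $y$ binds only inner variables, and its free variables are exactly $\mathrm{pre}(y)$.

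*If $z$ is not inner, every free variable $x$ of a piece of $z$ has the sign of $z$.* Some member of the body has both $x$ and $z$ free. If that member is a literal or a piece of an inner variable, then $x$ and $z$ share an atom, and the claim holds because $z$ is not inner. Otherwise, apply induction to that member.

Thus $q$ is a Boolean combination of purely existential and purely universal sentences. These are built from maximal pieces of inner variables and from literals without inner variables.

*Distribution of the inner pieces.* Let $y$ be inner, and let $\mathbf a$ assign values to $\mathrm{pre}(y)$. Let $Y_y(\mathbf a)$ be the vector of truth values of all pieces of $y$. Let $Y'_y(\mathbf a,c)$ be the vector of truth values of their bodies at $y=c$.

The vector $Y'_y(\mathbf a,c)$ is a fixed function of the atoms with variable set $\mathrm{pre}(y)\cup\{y\}$ and of the vectors $Y_z(\mathbf a,c)$ with $\mathrm{pre}(z)=\mathrm{pre}(y)\cup\{y\}$. Since $q$ is self-join-free, all of these depend on disjoint sets of tuples, also for different $c$. For existential $y$ and each Boolean vector $v$, we obtain
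$$\mathbb P\big(Y_y(\mathbf a)\le v\big)=\prod_c\mathbb P\big(Y'_y(\mathbf a,c)\le v\big).$$
For universal $y$ the same holds with $\ge$. These numbers determine the distribution of $Y_y(\mathbf a)$, so a fixed plan computes all the distributions from the inside out.

Now take the vectors $Y_y(\mathbf a)$ for which $\mathrm{pre}(y)$ contains no inner variable. They are independent of each other and of the relations without inner variables. A vector with possible values $v_1,\dots,v_r$ can be simulated by $r-1$ new independent tuples. It takes the value $v_i$ if tuple $i$ is the first one present, and $v_r$ if none is present. Tuple $i$ gets the probability of $v_i$ conditioned on avoiding $v_1,\dots,v_{i-1}$, or $0$ if that is undefined. Every maximal inner piece then becomes a quantifier-free formula. ∎

*Proof of Theorem 17(1).* Existential queries are closed under conjunction. By inclusion–exclusion, the probability in Lemma 19 is a fixed linear combination of probabilities of existential queries. Apply Lemma 18 to each. ∎

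### 5.2 All other queries

We first obtain a nonzero gap between two twisted databases. A query that is not tame can amplify any such gap.

On a copy of $G_K$, create two coins $(e,0)$ and $(e,1)$ per edge, each present with probability $1/2$. For each vertex $v$ with edges $e_1,e_2,e_3$, create eight *triples* $(v,i_1,i_2,i_3)$. The coins of this triple are the $(e_h,i_h)$. The triple is *valid* if $i_1+i_2+i_3=\tau_v$. For a function $g$ on $\{0,1,2,3\}$, let
$$Z_\tau(g)=\mathbb E\prod_{\text{valid triples}}g(\text{number of present coins of the triple}).$$

**Lemma 20 (A nonzero gap).** *If $g(3)g(1)^3\ne g(0)g(2)^3$, then $Z_0(g)\ne Z_{1_v}(g)$.*

*Proof.* Condition on the number of present coins of each edge. Exchanging the coins of the edges in $\gamma$ shows that the conditional expectation is the same for $\tau$ and $\tau+\partial\gamma$. So it depends only on $\sum_v\tau_v$.

If some edge has zero or two present coins, the factor at an endpoint $u$ of that edge does not depend on $\tau_u$. Then the two conditional expectations agree.

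Otherwise, define $z=\tau+\partial\omega$ as in Section 4.2. The factor at $u$ is $A=g(3)g(1)^3$ if $z_u=0$, and $B=g(0)g(2)^3$ if $z_u=1$. The two conditional expectations are $\big(\frac{A+B}2\big)^K\pm\big(\frac{A-B}2\big)^K$, which differ. ∎

*Proof of Theorem 17(2).* *Three patterns.* We first prove the statement for $q_\neg$ and for the two queries
$$q_\circ=\exists u\,\Big(A(u)\wedge\neg\exists x,y\,\big(S(u,x,y)\wedge(R(u,x)\circ T(u,y))\big)\Big),\qquad\circ\in\{\wedge,\vee\}.$$
Choose $K\ge w/c_0$, and arrange copies of $G_K$ in $r$ rows of $s$ copies each.

For $q_\circ$, let $A$ contain one element $u$ per row. Give probability $1/2$ to $T(u,y)$ for the coins $y$ of that row, and to $R(u,x)$ for its triples $x$. Give probability $1/2$ to $S(u,x,y)$ when $x$ is a valid triple of the row and $y$ is one of its coins. A copy contains no witness $(x,y)$ with probability $\pi_\tau=Z_\tau(g)$, where
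$$g(j)=\tfrac12(1+2^{-j})\ \text{ for }\wedge,\qquad g(j)=\tfrac12(2^{-3}+2^{-j})\ \text{ for }\vee .$$
The two products in Lemma 20 have ratio $243:250$ in the first case and $250:243$ in the second.

For $q_\neg$, let $T$ contain each coin with probability $1/2$, and call a coin present if it is *not* in $T$. Create an element $u$ for each choice of a row and one triple from each copy in it. Put $u$ in $A$ if all its triples are valid, and let $S$ connect $u$ to their coins. The query holds exactly when, in some row, every copy has a valid triple with three present coins. A copy has such a triple with probability $\pi_\tau=1-Z_\tau(g)$, where $g(3)=0$ and $g=1$ elsewhere.

All three constructions are twisted families. A coin touches its edge, a triple touches its three edges, and a sequence of triples touches three edges per copy. The group acts by adding $\gamma_e$ to the indices. So Lemma 12 applies.

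With the same $\tau$ on every copy, the query has probability $1-(1-\pi_\tau^s)^r$. By Lemma 20, the choices $\tau=0$ and $\tau=1_v$ give two values $\pi_-<\pi_+$. We may assume $\delta<1$. Take $r=\lceil\ln(1/\delta)/\pi_+^s\rceil$. One probability is then at least $1-\delta$. The other is at most $r\pi_-^s$, which is at most $\delta$ for large $s$.

*Isolating a pattern.* Suppose we select some variables and atoms of $q$. Add an element $*$ that is fixed by the group and touches nothing. Permit only tuples in which all unselected variables have the value $*$. The guards then force those variables to equal $*$.

Make every subquery without a selected atom false by leaving its relations empty. Give all remaining unselected atoms probability $1$ on their permitted tuples. Only the selected atoms and quantifiers, with the connectives between them, remain. We can also negate a selected atom by replacing $p$ with $1-p$ on its permitted tuples. These steps preserve twisted families. So it suffices to find a selection that leaves one of the three patterns or its negation.

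*Case 1: two variables of opposite sign cross.* One of them, $u$, encloses the other, $y$. Select a guard $A$ of $u$, an atom $S$ containing both variables, and an atom $T$ containing $y$ but not $u$. We can take one of $S$ and $T$ to be a guard of $y$. Up to negated atoms, this leaves $q_\neg$ or its negation.

*Case 2: crossing variables always have equal signs.* Let the inner variable $y$ cross $x$, and let $u$ be a variable that makes $y$ inner. Then $u$ crosses neither $x$ nor $y$. Hence $\mathrm{at}(u)\supseteq\mathrm{at}(y)$. So $\mathrm{at}(u)$ meets $\mathrm{at}(x)$ and is not contained in it, which gives $\mathrm{at}(u)\supseteq\mathrm{at}(x)$. Thus $u$ also encloses $x$.

Select $u,x,y$, a guard $A$ of $u$, and atoms
$$R\in\mathrm{at}(x)\setminus\mathrm{at}(y),\qquad S\in\mathrm{at}(x)\cap\mathrm{at}(y),\qquad T\in\mathrm{at}(y)\setminus\mathrm{at}(x).$$
All three contain $u$. We choose them as follows.

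- If one of $x,y$ encloses the other, say $x$, let $R$ be a guard of $x$ and let one of $S,T$ be a guard of $y$. This leaves $q_\wedge$.
- If they are bound in the same subquery and some guard contains both, let $S$ be that guard. The atoms $R$ and $T$ are combined by a conjunction or a disjunction. This leaves $q_\wedge$ or $q_\vee$.
- Otherwise, let $R$ and $T$ be guards of $x$ and $y$. This leaves $q_\wedge$.

Each outcome holds up to negating atoms or the whole query, as required. ∎

## 6. Related work

**Probabilistic databases.** Dichotomies for exact evaluation are known for unions of conjunctive queries [7] and for non-repeating queries with negation [10]. In the latter setting, any crossing pair causes hardness. Theorem 17 draws a different boundary, for approximation by plans, and needs no complexity assumption.

Dissociation [11, 12] gives lifted bounds that become tight as the input probabilities tend to zero, but it does not reach a prescribed error on every database. Anytime methods [9] reach any error by expanding the lineage, which can take exponential time.

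**Circuits and derandomization.** Sampling gives additive approximations in randomized polynomial time, and pseudorandom generators [20] give them in deterministic quasipolynomial time. Neither yields a plan in our sense, since they use random bits or a numbering of the tuples.

Low-degree polynomials that bound constant-depth circuits from both sides were constructed in [2, 21, 5] and improved in [22, 13]. We borrow from Bazzi [2] and Razborov [21] the decomposition of a disjunction by its first true term, and the use of squares to obtain one-sided bounds. Here the bound is the optimum of a quadratic problem that a generic plan can solve.

**Electrical networks.** Parallel addition of matrices is due to Anderson and Duffin [1]. Lyons [19] related percolation probabilities on trees to conductance. Jeffery and Kimmel [16] used the resistance of a formula's series–parallel network in quantum algorithms.

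**Finite model theory.** The closest earlier lower bound is by Eickmeyer and Grohe [8]. They used the graphs of [6], at logarithmic size, to show that randomized first-order logic is not contained in bounded-variable counting logic. Given the connection between aggregates and counting [15], this already rules out bounded width for some first-order query. Theorem 13 gives the optimal dependence on quantifier blocks at small error, and Theorem 17 identifies the affected nested queries. The conjunction of parities in Section 4.2 follows Mansour's example for bounded independence, reported in [18].

## 7. Conclusions and outlook

Over tuple-independent databases, lifted plans can bound every first-order query to any additive accuracy. At error $1/n$, the worst-case width for $d$ quantifier blocks is $\Theta(\log^d n)$. Among Boolean self-join-free nested queries, bounded width suffices for every constant error exactly for the tame ones.

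Two questions remain open here. At constant error, our worst-case bounds are $\Omega(\log^{d-1}n)$ and $O(\log^d n)$, which differ by a logarithmic factor. We also do not determine how fast the width must grow for an individual query that is not tame.

## References

1. W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 1969.
2. L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* 38(6), 2009.
3. E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning* 80, 2010.
4. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
5. M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM* 57(5), 2010.
6. J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
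7. N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM* 59(6), 2012.
8. K. Eickmeyer and M. Grohe. Randomisation and derandomisation in descriptive complexity theory. *LMCS* 7(3), 2011. arXiv:1107.3430.
9. R. Fink, J. Huang, and D. Olteanu. Anytime approximation in probabilistic databases. *VLDB J.* 22(6), 2013.
10. R. Fink and D. Olteanu. A dichotomy for non-repeating queries with negation in probabilistic databases. *PODS*, 2014.
11. W. Gatterbauer and D. Suciu. Oblivious bounds on the probability of Boolean functions. *ACM TODS* 39(1), 2014.
12. W. Gatterbauer and D. Suciu. Approximate lifted inference with probabilistic databases. *PVLDB* 8(5), 2015. arXiv:1412.1069.
13. P. Harsha and S. Srinivasan. On polynomial approximations to AC⁰. *RANDOM*, 2016. arXiv:1604.08121.
14. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
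15. L. Hella, L. Libkin, J. Nurmonen, and L. Wong. Logics with aggregate operators. *J. ACM* 48(4), 2001.
16. S. Jeffery and S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum* 1, 2017.
17. N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40(3), 1993.
18. M. Luby and B. Veličković. On deterministic approximation of DNF. *Algorithmica* 16, 1996.
19. R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.
20. N. Nisan. Pseudorandom bits for constant depth circuits. *Combinatorica* 11, 1991.
21. A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory* 1(1), 2009.
22. A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017. ECCC TR14-174.
23. N. Thapen. Notes on switching lemmas. arXiv:2202.05651.
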